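# $T$ Steps of the Bregman Proximal Point Algorithm Take the $T$-th Root of the Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, the regularization effect of the Bregman proximal point algorithm (BPPA) has been explained through the margin of its limit. We show that finitely many steps can do far better than the margin suggests. Consider sparse linear classifiers with margin $\gamma$, whose relevant features are identifiable and whose irrelevant features are rare. Then $T$ proximal steps with the elastic-net divergence learn from $O(\gamma^{-1/T}\log d)$ samples. The exponent is optimal for every $T$: each coordinate-symmetric divergence needs $\Omega(\gamma^{-1/T})$ samples, even if it and the stepsizes are tuned with knowledge of the target. Consequently, the proximal steps form a strict hierarchy. There are problems that $T+1$ steps solve with $O(T^3\log d)$ samples and on which $T$ steps need $\Omega(\sqrt d)$. The separation extends to smooth, strongly convex distance-generating functions without symmetry. Directional limits, in contrast, need $\Omega(1/\gamma)$ samples, as a single step does. We also treat mirror descent, and show that $O(\log\log n)$ proximal steps learn $k$-sparse Gaussian halfspaces with error $O(k\log d/n)$.

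## 1 Introduction

When many classifiers fit the training data, the optimization method decides which one is learned. The Bregman proximal point algorithm (Eckstein, 1993; Kiwiel, 1997) does so by repeatedly minimizing the loss plus a divergence to the previous iterate,
$$\theta_t\in\operatorname*{argmin}_\theta\ \mathcal L(\theta)+\eta_t^{-1}D_w(\theta,\theta_{t-1}).$$

Li, Ju, Fang and Zhao (2021) studied BPPA and mirror descent (MD) on separable data. They bounded the limiting margin through the condition number of the distance-generating function (DGF) $w$. Later work identified the limit of MD as a maximum margin classifier, first for homogeneous $w$ (Sun et al., 2023) and then, in continuous time, for $w$ with a horizon function (Pesme et al., 2024).

At the other extreme, a single proximal step is explicit regularization by $w$. It also maximizes a margin as the stepsize grows (Rosset et al., 2004). Analyses of intermediate iterates typically show that they match explicit regularization (Ji et al., 2020; Paik et al., 2026). Yet Li et al. reported that three proximal steps beat one on CIFAR-100, with a divergence between predictions. Margin guarantees give no reason to expect this, even for linear models.

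> **Q1:** How much does each additional proximal step help?

Gains from iteration are known for particular divergences. Iterated Tikhonov regularization exploits more smoothness with each step (Beugnot et al., 2021). Repeated self-distillation improves ridge regression (Pareek et al., 2024), and Bregman iteration removes the bias of the Lasso (Osher et al., 2005, 2016). These comparisons keep the regularizer fixed, so a better divergence might make the extra steps unnecessary. Lower bounds over families of regularizers exist, notably for symmetric convex penalties in regression (Celentano and Montanari, 2022), but they concern a single minimization.

> **Q2:** Can a better divergence replace a proximal step?

We answer both questions for linear classification on separable data.

First, for a class of sparse problems with $\ell_1$-margin $\gamma$, we show that $T$ steps reduce the dependence of the sample size on $\gamma$ to its $T$-th root. With $k$ relevant features, $k+1$ steps remove the dependence entirely.

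Second, we prove a matching lower bound for all symmetric divergences and all stepsizes. This gives an exponential gap between $T$ and $T+1$ steps for every $T$. A symmetrization argument extends the separation to DGFs without symmetry that satisfy the condition of Li et al. in the Euclidean norm. We know of no earlier statistical lower bound for several proximal steps that is uniform over divergences.

Third, for sparse Gaussian halfspaces we obtain error $O((k\log d/n)^{1-3^{-T}})$ after $T$ steps.

Finally, early-stopped MD enjoys a similar gain, whereas the directional limits of both methods lose it.

Section 2 gives the setup, Sections 3 and 4 treat BPPA and MD, and Section 5 concludes. Proofs are in the appendices.

**Notations.** The Euclidean norm is $\|\cdot\|$, the basis vectors are $e_j$, and $\mathbb P_n$ is the empirical distribution. A subscript $S$ restricts to the coordinates in $S$. The letters $c,C$ denote positive absolute constants that may change between lines.

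## 2 Problem Setup

We observe $n$ i.i.d. examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$. Let $z_i=y_ix_i$, and let $Z$ be the matrix with rows $z_i$. Define
$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\log\big(1+e^{-\langle\theta,z_i\rangle}\big),\qquad \phi(s)=\frac1{1+e^{s}},\qquad \operatorname{err}(\theta)=\mathbb P(\langle\theta,z\rangle\le0).$$

**Definition 1 (DGF).** A DGF is a convex function $w:\mathbb R^d\to[0,\infty]$ with $w(0)=0$. It is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

Symmetric DGFs include the $\ell_p$ norms and their powers, the hyperbolic entropy, sorted $\ell_1$ norms, and the elastic net
$$w_\mu(\theta)=\|\theta\|_1+\tfrac\mu2\|\theta\|^2 .$$

**Definition 2 (BPPA).** Starting from $\theta_0=\xi_0=0$, with stepsizes $\eta_t>0$,
$$\theta_t\in\operatorname*{argmin}_\theta\ \eta_t\mathcal L(\theta)+w(\theta)-\langle\xi_{t-1},\theta\rangle,\qquad \xi_t=\xi_{t-1}-\eta_t\nabla\mathcal L(\theta_t).$$

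For differentiable $w$ this is the update in Section 1. Equivalently, with $\lambda_0=0$,
$$\xi_t=Z^\top\lambda_t\in\partial w(\theta_t),\qquad \lambda_{t,i}=\lambda_{t-1,i}+\frac{\eta_t}n\,\phi(\langle\theta_t,z_i\rangle).\tag{1}$$

**Condition 1** (with parameters $k,\gamma,p,v$, where $p\le1/2$). We have $\|z\|_\infty\le1$, and there is a vector $u$ with $\|u\|_1=1$ and support $S$, $|S|\le k$, such that:

(a) *Margin.* Almost surely $\langle u,z\rangle\ge\gamma$.

(b) *Identifiability.* If $j\in S$ and $\theta$ is supported on $S$ with $\theta_ju_j\le0$, then $\mathbb P(\langle\theta,z\rangle\le0,\ \langle u,z\rangle\ge|u_j|)\ge p$.

(c) *Irrelevant features.* If $j\notin S$, then $\mathbb E[z_j\mid z_S]=0$ and $\mathbb E[z_j^2\mid z_S]\le v$.

Part (b) holds, for instance, if each relevant feature is, with probability at least $p$, equal to $\pm1$ while the other relevant features vanish. Rare irrelevant features have small $v$, and $v=1$ allows dense ones. The margin may be arbitrarily small compared with $p$ and $1/k$.

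## 3 Algorithmic Regularization of Bregman Proximal Point Algorithm

We begin with the upper bound. Write $n_0=(k\log(1/\epsilon)+\log(1/\delta))/\epsilon$, the usual sample size when $S$ is known.

**Theorem 1 ($T$-step BPPA).** Assume Condition 1, and let $\epsilon\in(0,p]$ and $\delta\in(0,1/2)$. Choose either

1. any $T\ge1$ and $\eta=\frac{24k}{p}(\epsilon\gamma)^{-1/T}$, or
2. $T=k+1$ and $\eta=\frac{24k}p$.

Run BPPA with constant stepsize $\eta$ and DGF $w_\mu$, where $0<\mu\le(\epsilon\gamma)^2/(2T\eta)$. If
$$n\ge C\Big[(T\eta+vT^2\eta^2)\log\frac{dT}\delta+n_0\Big],\tag{2}$$
then with probability at least $1-\delta$, the iterate $\theta_T$ is supported on $S$ and $\operatorname{err}(\theta_T)<\epsilon$.

Fix $T,k,p,\epsilon,\delta$. For dense irrelevant features, (2) asks for $O(\gamma^{-2/T}\log d)$ samples, which at $T=1$ is the familiar $\ell_1$-margin bound. For rare ones, meaning $v\le\gamma^{1/T}$, it asks for $O(\gamma^{-1/T}\log d)$.

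The mechanism is as follows. Once a feature has entered with the correct sign, the next divergence charges almost nothing for increasing its weight. Each step therefore pays only for features not yet found.

We next show that the exponent $1/T$ cannot be improved.

**Definition 3 (Staircase).** Let $T\ge1$, $\rho\in(0,1/2]$, $D=\lceil25/\rho^2\rceil$ and $d=T+1+D$. The distribution $\mathcal S(T,\rho)$ is generated as follows.

- Draw a level $l$, equal to $T+1$ with probability $1/2$ and otherwise uniform on $\{1,\dots,T\}$.
- Level $1$ has type $A_1$. A level $l\ge2$ has type $A_l$ with probability $1/7$ and type $B_l$ otherwise.
- Independently draw a rare feature $r$, uniform on $\{\pm e_j:j>T+1\}$, and a uniform label $y$.

Then $x=yz$, where
$$z=e_l+r\quad(\text{type }A_l),\qquad z=\rho\,e_{l-1}-e_l+r/2\quad(\text{type }B_l).$$

Put $a_{T+1}=1$ and $a_{l-1}=(1+a_l)/\rho$. Then $\langle a,z\rangle\ge1$ and $\|a\|_1\le6\rho^{-T}$. Hence Condition 1 holds with
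$$u=a/\|a\|_1,\qquad k=T+1,\qquad \gamma=\rho^T/6,\qquad p=\frac1{14T},\qquad v=\frac1D\le\gamma^{1/T}.$$
The construction combines two standard devices: the geometric weights of decision lists (Beigel, 1994) and a private coordinate for each example (Freund and Schapire, 1999).

**Theorem 2 (Tight Dependence on the Number of Steps).** Draw $n$ examples from $\mathcal S(T,\rho)$, where $CT\log(2T)\le n\le1/(2\rho)$. With probability at least $0.9$, every run of BPPA, with every symmetric DGF and all positive stepsizes, satisfies
$$\operatorname{err}(\theta_T)\ge1/28 .$$

Since $1/(2\rho)\ge\gamma^{-1/T}/12$, Theorems 1 and 2 match up to a logarithm for each fixed $T$. The event in Theorem 2 does not depend on the algorithm. The DGF and stepsizes may therefore be chosen after seeing both the sample and the target. This covers cross-validation and the loss-normalized stepsizes of Li et al. Some restriction such as symmetry is needed here, because an unrestricted data-dependent DGF can encode any classifier.

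**Corollary 1 (Strict Hierarchy).** Let $\rho\le1/(2T^2)$. On $\mathcal S(T,\rho)$, elastic-net BPPA reaches zero error in $T+1$ steps from $O(T^3\log d)$ samples, with probability at least $0.9$. With $T$ steps, the failure in Theorem 2 persists up to $c\sqrt d$ samples.

To remove symmetry, we repeat the features. An *$m$-fold embedding* is an $md\times d$ matrix $F$ obtained by stacking $m$ signed permutation matrices and dividing by $\sqrt m$. It is an isometry, and the embedded problem has features $Fx$. Call a DGF *$B$-regular* if it is $B^{-1}$-strongly convex and $B$-smooth in the Euclidean norm.

**Theorem 3 (Divergences without Symmetry).** Fix $T,\rho,n$ as in Theorem 2.

1. For every $B\ge1$ there is an $m_0$ with the following property. For $m\ge m_0$ and each $B$-regular DGF on $\mathbb R^{md}$, there is an $m$-fold embedding of $\mathcal S(T,\rho)$ on which, with probability at least $0.9$, all choices of stepsizes in $[B^{-1},B]$ give $\operatorname{err}(\theta_T)\ge1/28$.
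2. Suppose $\rho\le1/(2T^2)$ and $B$ is large enough in terms of $T$ and $\rho$. For every $m$, a single $B$-regular DGF, with stepsizes in $[B^{-1},B]$, attains the $(T+1)$-step guarantee of Corollary 1 on all $m$-fold embeddings.

Additional steps also improve the guarantee on a standard model that has no population margin.

**Theorem 4 (Gaussian Features).** Let $x\sim N(0,I_d)$ and $y=\operatorname{sgn}\langle u,x\rangle$, where $u\ne0$ is $k$-sparse, $k\ge2$ and $d\ge n$. Let $\epsilon_*=k\log d/n$, and suppose $4^TA\epsilon_*\le1$ for a suitable absolute constant $A$. Define
$$\epsilon_0=1,\qquad \epsilon_t=(4^{T-t}A\epsilon_*)^{2/3}\,\epsilon_{t-1}^{1/3}.$$
Run BPPA with $w_\mu$, $\mu=n^{-6}$ and $\eta_t=\sqrt k/\epsilon_t$. With probability at least $1-2/d$,
$$\operatorname{err}(\theta_T)\le C\,\epsilon_*^{\,1-3^{-T}}.$$

When $\epsilon_*$ is below an absolute constant, we may take $T=\lceil\log_3\log(1/\epsilon_*)\rceil$ and obtain error $O(k\log d/n)$. This is optimal up to the logarithm (Long, 1995). Comparable rates are known for iterative hard thresholding (Matsumoto and Mazumdar, 2024). The maximum $\ell_1$-margin classifier has the much larger error $(\|u\|_1^2/n)^{1/3}$ for unit $u$, up to logarithms (Stojanovic et al., 2022).

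## 4 Algorithmic Regularization of Mirror Descent

MD is defined by (1) with $\phi(\langle\theta_{t-1},z_i\rangle)$ in place of $\phi(\langle\theta_t,z_i\rangle)$. A block of small MD steps can play the role of one proximal step.

**Theorem 5 (Early-stopped MD).** Assume Condition 1, with $\epsilon,\delta$ as in Theorem 1. Let $H=48k(k+1)/p$ and $\mu=(\epsilon\gamma)^2/(2H)$. Run MD with $w_\mu$ and stepsize $\mu/k$, and stop at the first iterate with training error below $\epsilon/2$. If
$$n\ge C\Big[(H+vH^2)\log\frac{dk}{\epsilon\gamma\delta}+n_0\Big],$$
then with probability at least $1-\delta$, MD stops within $Hk/\mu$ iterations and its output has error below $\epsilon$.

The dependence on $1/\gamma$ is logarithmic. It becomes at least linear if either method is run to convergence.

**Theorem 6 (The Limit Loses the Gain).** Draw $n$ examples from $\mathcal S(1,\rho)$, where $\gamma=\rho/6$ and $C\le n\le1/(12\gamma)$. With probability at least $0.9$ the following holds. Let $w$ be any symmetric DGF with $w(\theta)/\|\theta\|\to\infty$ as $\|\theta\|\to\infty$. If a run of BPPA or MD has $\mathcal L(\theta_t)\to0$ and $\theta_t/\|\theta_t\|\to\bar\theta$, then $\operatorname{err}(\bar\theta)\ge1/28$.

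The labels here are noiseless, so the harm done by convergence does not come from fitting label noise.

## 5 Conclusion and Future Direction

For the problems studied here, the number of proximal steps is a statistical resource that the design of the divergence cannot replace. One step and the directional limit both need order $1/\gamma$ samples or more, while $T$ steps need $\gamma^{-1/T}$ up to a logarithm.

Three questions remain open. For dense irrelevant features, we only place the optimal exponent between $1/T$ and $2/T$. We prove no lower bound matching Theorem 4. Finally, Theorem 3 assumes regularity and gives no explicit $m_0$, so it leaves open arbitrary convex DGFs and divergences between predictions.

## References

- D. Amir, V. Milman. Unconditional and symmetric sets in $n$-dimensional normed spaces. *Israel J. Math.*, 1980.
- R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Comput. Complexity*, 1994.
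- G. Beugnot, J. Mairal, A. Rudi. Beyond Tikhonov: faster learning with self-concordant losses, via iterative regularization. *NeurIPS*, 2021.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- M. Celentano, A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.
- J. Eckstein. Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming. *Math. Oper. Res.*, 1993.
- Y. Freund, R. Schapire. Large margin classification using the perceptron algorithm. *Mach. Learn.*, 1999.
- Z. Ji, M. Dudík, R. Schapire, M. Telgarsky. Gradient descent follows the regularization path for general losses. *COLT*, 2020.
- K. Kiwiel. Proximal minimization methods with generalized Bregman functions. *SIAM J. Control Optim.*, 1997.
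- Y. Li, C. Ju, E. X. Fang, T. Zhao. Implicit regularization of Bregman proximal point algorithm and mirror descent on separable data. arXiv:2108.06808, 2021.
- P. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Trans. Neural Netw.*, 1995.
- N. Matsumoto, A. Mazumdar. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. *J. ACM*, 2024.
- S. Osher, M. Burger, D. Goldfarb, J. Xu, W. Yin. An iterative regularization method for total variation-based image restoration. *Multiscale Model. Simul.*, 2005.
- S. Osher, F. Ruan, J. Xiong, Y. Yao, W. Yin. Sparse recovery via differential inclusions. *Appl. Comput. Harmon. Anal.*, 2016.
- S. Paik, K. Zhou, M. Telgarsky, R. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999, 2026.
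- D. Pareek, S. Du, S. Oh. Understanding the gains from repeated self-distillation. *NeurIPS*, 2024.
- S. Pesme, R.-A. Dragomir, N. Flammarion. Implicit bias of mirror flow on separable data. *NeurIPS*, 2024.
- S. Rosset, J. Zhu, T. Hastie. Boosting as a regularized path to a maximum margin classifier. *JMLR*, 2004.
- S. Stojanovic, K. Donhauser, F. Yang. Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783, 2022.
- H. Sun, K. Gatmiry, K. Ahn, N. Azizan. A unified approach to controlling implicit regularization via mirror descent. *JMLR*, 2023.
- M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming. *IEEE Trans. Inf. Theory*, 2009.

## Appendix A: Tools from Convex Analysis and Probability

**Lemma 1.** If $w$ is symmetric and $\xi\in\partial w(\theta)$, then for all $i,j$,
$$\xi_j\theta_j\ge0,\qquad (|\xi_i|-|\xi_j|)(|\theta_i|-|\theta_j|)\ge0.$$

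*Proof.* For every signed permutation $\Pi$, we have $\langle\xi,\Pi\theta-\theta\rangle\le w(\Pi\theta)-w(\theta)=0$. A sign change gives the first claim. Exchanging $i$ and $j$, with signs matched to those of $\xi$, gives the second. ∎

The *restricted run* is the algorithm with DGF $w_\mu$ applied to the features in $S$ alone. Part (ii) below is the primal–dual witness argument (Wainwright, 2009), applied to Bregman dynamics by Osher et al. (2016).

**Lemma 2.** Consider the restricted run of BPPA, or that of MD when $\|z\|_\infty\le1$ and $\eta_t\le\mu/k$.

(i) For all $t$, $\|\theta_t\|^2\le\frac2\mu\sum_{s\le t}\eta_s$.

(ii) If $|(Z^\top\lambda_t)_j|\le1$ for all $j\notin S$ and $t\le T$, then the restricted run, padded with zeros, equals the full run up to time $T$.

*Proof.* (i) We claim that
$$\mu\|\theta_t-\theta_{t-1}\|^2\le2\eta_t\big(\mathcal L(\theta_{t-1})-\mathcal L(\theta_t)\big).$$
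For BPPA, compare the proximal objective at $\theta_t$ and $\theta_{t-1}$. For MD, combine $\langle\xi_t-\xi_{t-1},\theta_t-\theta_{t-1}\rangle\ge\mu\|\theta_t-\theta_{t-1}\|^2$ with the $(k/4)$-smoothness of the restricted loss. Now use Cauchy–Schwarz and $\mathcal L(0)\le1$.

(ii) The padded iterates satisfy the defining relations of the full run. By strong convexity, these determine each iterate uniquely. ∎

**Lemma 3** (Vapnik–Chervonenkis; see Blumer et al., 1989). Let a family of sets have VC dimension $h$, and let $\epsilon,\delta\le1/2$. If $n\ge C(h\log(1/\epsilon)+\log(1/\delta))/\epsilon$, then with probability at least $1-\delta$, every member $E$ with $\mathbb P(E)\ge\epsilon$ has $\mathbb P_n(E)\ge\mathbb P(E)/2$.

## Appendix B: Proofs in Section 3

### Proof of Theorem 1

**Reduction to $S$.** The weights $\lambda_t$ of the restricted run depend only on $Z_S$, and $0\le\lambda_{t,i}\le T\eta/n$. By Condition 1(c) and Bernstein's inequality, for $j\notin S$,
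$$\mathbb P\big(|(Z^\top\lambda_t)_j|>1\,\big|\,Z_S\big)\le2\exp\Big(-\frac{n/2}{vT^2\eta^2+T\eta/3}\Big).\tag{3}$$
By (2), a union bound and Lemma 2(ii), the two runs agree with probability at least $1-\delta/2$.

The sets $\{\langle\theta,z\rangle\le0,\ \langle u,z\rangle\ge s\}$, with $\theta$ supported on $S$ and $s\in\mathbb R$, have VC dimension $O(k)$. So the conclusion of Lemma 3 holds for them with probability at least $1-\delta/2$. It then suffices to show that the restricted run has training error below $\epsilon/2$.

**A potential.** After relabeling and changing signs, assume $u_1\ge u_2\ge\dots\ge0$. Put $\nu=\epsilon\gamma\le1$. Lemma 2(i) gives $\mu\|\theta_t\|\le\nu$, so $|\xi_{t,j}|\le1+\nu$ on $S$. Define
$$\Delta_t=\sum_{j\in S}u_j(1+\nu-\xi_{t,j})\ge0,\qquad G(\theta)=\frac1n\sum_i\phi(\langle\theta,z_i\rangle)\langle u,z_i\rangle\ge0.$$
By (1), $\Delta_{t-1}-\Delta_t=\eta G(\theta_t)$. Hence
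$$\Delta_t\le\Delta_{t-1},\qquad \eta G(\theta_t)\le\Delta_{t-1}.\tag{4}$$
Since $\phi\ge1/2$ on misclassified examples, for every $s>0$,
$$\mathbb P_n\big(\langle\theta_t,z\rangle\le0,\ \langle u,z\rangle\ge s\big)\le\frac{2\Delta_{t-1}}{\eta s}.\tag{5}$$

Let $W_t=\{j\in S:\theta_{t,j}\le0\}$. For $j\in W_t$ and $s=u_j$, the left side of (5) is at least $p/2$, by Condition 1(b) and Lemma 3. For $j\in S\setminus W_t$ we have $\xi_{t,j}\ge1$. Therefore
$$u_j\le\frac{4\Delta_{t-1}}{\eta p}\quad(j\in W_t),\qquad \Delta_t\le\nu+3\sum_{j\in W_t}u_j.\tag{6}$$

**Choice 1.** Let $\beta=12k/(\eta p)=\frac12(\epsilon\gamma)^{1/T}$. Then (6) gives $\Delta_t\le\nu+\beta\Delta_{t-1}$. As $\Delta_0=1+\nu$, we obtain $\Delta_t\le2\nu+\beta^t$. By (5) with $s=\gamma$, and since $1/\eta\le\beta/12$, the training error of $\theta_T$ is at most
$$\frac{4\nu+2\beta^{T-1}}{\eta\gamma}\le\frac\epsilon6+\frac{\beta^T}{6\gamma}<\frac\epsilon2.$$

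**Choice 2.** We show by induction that
$$\Delta_t\le\max\Big\{2\nu,\ \nu+3\sum_{j>t}u_j\Big\}.\tag{7}$$
This holds at $t=0$. If $\Delta_{t-1}\le2\nu$, it follows from (4). Otherwise $\Delta_{t-1}<2(\Delta_{t-1}-\nu)\le6ku_t$. By (6), each $j\in W_t$ has $u_j\le\Delta_{t-1}/(6k)<u_t$, so $j>t$. The second part of (6) now gives (7).

Thus $\Delta_k\le2\nu$, and (5) bounds the training error of $\theta_{k+1}$ by $4\nu/(\eta\gamma)<\epsilon/2$. ∎

### Proof of Theorem 2

Call the sample *typical* if its rare coordinates are distinct, every type occurs, and for each $l\ge2$ type $B_l$ occurs at least three times as often as $A_l$. A repeated rare coordinate has probability at most $n^2/(2D)\le1/200$. The other requirements hold when each count is within a third of its mean. By Chernoff's bound, the sample is typical with probability at least $0.9$. Fix a typical sample and any run.

**Examples of one type behave identically.** Put $b_{t,i}=\langle\theta_t,r_i\rangle$ and $q_{t,i}=\lambda_{t,i}-\lambda_{t-1,i}>0$. The dual coordinate $\langle\xi_t,r_i\rangle$ equals $\lambda_{t,i}$ for an $A$ type and $\lambda_{t,i}/2$ for a $B$ type. Lemma 1 gives $b_{t,i}\ge0$.

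Let $i,j$ have the same type, and suppose $\lambda_{t-1,i}=\lambda_{t-1,j}$. If $\lambda_{t,i}>\lambda_{t,j}$, Lemma 1 gives $b_{t,i}\ge b_{t,j}$. Then $q_{t,i}\le q_{t,j}$, a contradiction. By induction, $\lambda_t$ and $q_t$ are constant on each type. So is $b_t$, because $\phi$ is injective.

**The invariant.** Let $\Lambda_t(\cdot)$ be the sum of $\lambda_{t,i}$ over a type. Regard $B_1$ and $B_{T+2}$ as empty, and set $\chi_{t,l}=\Lambda_t(A_l)-\Lambda_t(B_l)$. Then
$$\xi_{t,l}=\chi_{t,l}+\rho\,\Lambda_t(B_{l+1}).\tag{8}$$
We prove by induction on $t\ge1$ that
$$\text{for }t<l\le T+1,\text{ the inequalities }\chi_{t,l}\ge0\text{ and }\theta_{t,l}\ge0\text{ cannot both hold.}\tag{9}$$
Statement (9) implies $\chi_{t,l}\le0$ for $l>t$. Indeed, $\chi_{t,l}>0$ would force $\theta_{t,l}\ge0$ by (8) and Lemma 1. Also $\chi_{0,l}=0$ for all $l$.

Suppose both inequalities hold for some $l>t$. By the preceding remarks and induction, $\chi_{t-1,l}\le0$ and $\chi_{t-1,l-1}\le0$. Use subscripts $A$ and $B$ for the values at time $t$ on an example of type $A_l$ and $B_l$. The margins of these examples are
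$$m_A=\theta_{t,l}+b_A\ge0,\qquad m_B=\rho\,\theta_{t,l-1}-\theta_{t,l}+b_B/2.$$

*Feature $l-1$ must have a large weight.* From $\chi_{t,l}\ge0\ge\chi_{t-1,l}$ and the type counts, we get $\lambda_A\ge3\lambda_B$ and $q_A\ge3q_B$. The first inequality and Lemma 1 give $b_A\ge b_B$. The second gives $m_B-m_A\ge\log3>1$, since $\log\phi$ is decreasing and $1$-Lipschitz. Hence
$$\rho\,\theta_{t,l-1}\ge1+2\theta_{t,l}+b_A/2\ge1+m_A/2.$$
As $\rho\le1/2$,
$$\theta_{t,l-1}\ge m_A+1/\rho>b_A.\tag{10}$$

*Its dual coordinate must therefore be large.* By (10) and Lemma 1, $\xi_{t,l-1}\ge\lambda_A$. Moreover,
$$\rho\Lambda_t(B_l)\le\rho\Lambda_t(A_l)\le\rho n\lambda_A\le\lambda_A/2.$$
So (8) gives $\chi_{t,l-1}\ge\lambda_A/2\ge q_A/2$.

*Step $t$ cannot supply that much.* By (10), examples of type $A_{l-1}$ have margin at least $m_A+1/\rho$. Since $m_A\ge0$, we have $\phi(m_A+1/\rho)\le2e^{-1/\rho}\phi(m_A)$. Using $\chi_{t-1,l-1}\le0$,
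$$\chi_{t,l-1}\le2ne^{-1/\rho}q_A\le\rho^{-1}e^{-1/\rho}q_A\le q_A/e<q_A/2.$$
This contradiction proves (9).

**Conclusion.** We have $\xi_{T,T+1}=\chi_{T,T+1}$. If $\theta_{T,T+1}>0$, Lemma 1 would contradict (9). So $\theta_{T,T+1}\le0$. A test example has type $A_{T+1}$ with probability $1/14$. Independently, $\langle\theta_T,r\rangle\le0$ with probability at least $1/2$. Hence $\operatorname{err}(\theta_T)\ge1/28$. ∎

**Remark.** If $w$ is also differentiable, then $\theta_{T,T+1}=0$ forces $\xi_{T,T+1}=0$, again contradicting (9). In that case $\theta_{T,T+1}<0$.

### Proof of Corollary 1

The negative statement is Theorem 2, since $d\le C/\rho^2$.

For the positive one, follow Choice 2 in the proof of Theorem 1, with $k=T+1$, $\epsilon=p$ and $\delta=0.1$. Here $\eta=O(T^2)$ and $v\le T^{-4}$, so (2) requires $O(T^3\log d)$ samples. On the staircase, $\langle u,z\rangle\ge u_k\ge\nu$ always. By (7), $\Delta_{k-1}\le4u_k$. Then (5) with $s=u_k$ bounds the training error of $\theta_k$ by $8/\eta<p/2$, so $\operatorname{err}(\theta_k)<p$.

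As $\theta_k$ is supported on $S$, whether it errs depends only on the type. Every type has probability at least $p$, so the error is zero. ∎

### Proof of Theorem 3

Producing symmetry by concentration is an idea from the local theory of Banach spaces (Amir and Milman, 1980).

Let $w^*$ be the convex conjugate of $w$, and put $h_F(x)=w^*(Fx)$. On the embedded problem, (1) gives
$$F^\top\theta_t=\nabla h_F(Z^\top\lambda_t),\qquad \langle\theta_t,Fz\rangle=\langle F^\top\theta_t,z\rangle.$$
Thus $F^\top\theta_t$ is the run on the original problem with DGF $h_F^*$, and it has the same error.

**Part 1.** Let $\mathcal H$ be the set of $B$-regular DGFs on $\mathbb R^d$. It is convex, closed under conjugation, and contains every $h_F$. By Arzelà–Ascoli it is compact under locally uniform convergence. Given a dense sequence $(x_i)$, this topology is induced by the metric
$$\operatorname{dist}(h,h')=\sum_i2^{-i}\min\{1,|h(x_i)-h'(x_i)|\}.$$
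Conjugation is continuous on $\mathcal H$, and each step minimizes a uniformly strongly convex function. So the $T$-th iterate with DGF $h^*$ is continuous in $h$ and the stepsizes.

Let $U$ be the set of $h\in\mathcal H$ for which coordinate $T+1$ of this iterate is negative for every typical sample and all stepsizes in $[B^{-1},B]$. There are finitely many samples and the stepsize range is compact, so $U$ is open. By the Remark, $U$ contains the compact set of symmetric members of $\mathcal H$. It therefore contains a $\tau$-neighborhood of that set, for some $\tau>0$ independent of $m$ and $w$.

Draw the $m$ blocks of $F$ independently and uniformly. Then $\bar h=\mathbb Eh_F$ lies in $\mathcal H$ and is symmetric. Fix $x$, let $g=\nabla w^*(Fx)$ have blocks $g_1,\dots,g_m$, and let $F^{(a)}$ be $F$ with block $a$ resampled. Convexity gives
$$h_F(x)-h_{F^{(a)}}(x)\le2\|g_a\|\,\|x\|/\sqrt m.$$
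By the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) and $\|g\|\le B\|x\|$,
$$\operatorname{Var}h_F(x)\le\sum_a\mathbb E\big(h_F(x)-h_{F^{(a)}}(x)\big)_+^2\le4B^2\|x\|^4/m.$$
Hence $\mathbb E\operatorname{dist}(h_F,\bar h)\to0$ as $m\to\infty$, uniformly in $w$. For large $m$, some $F$ has $h_F\in U$. The conclusion of the proof of Theorem 2 then applies.

**Part 2.** Fix the sample size of Corollary 1. In $w_\mu$, replace $|\theta_j|$ by $\sqrt{\theta_j^2+\kappa^2}-\kappa$, and call the result $\tilde w$. As $\kappa\to0$, the iterates converge to those of $w_\mu$, by strong convexity. There are finitely many samples and test points, so zero error persists for some $\kappa>0$. Choose $B$ so that $\tilde w$ is $B$-regular and $\eta\le B$.

For $\theta$ with blocks $\theta^{(1)},\dots,\theta^{(m)}$, put $w(\theta)=m^{-1}\sum_a\tilde w(\sqrt m\,\theta^{(a)})$. This DGF is $B$-regular, and $h_F=\tilde w^*$ for every $F$. ∎

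### Proof of Theorem 4

Normalize $\|u\|=1$, and let $S$ be a set of size $k$ containing its support. For $\theta\in\mathbb R^S$, let $\alpha$ be its angle to $u$, with $\alpha=\pi/2$ if $\theta=0$. Put $\omega=1/(1+\|\theta\|)$ and $\bar q=\mathbb P_n\phi(\langle\theta,z\rangle)$. Note that $\operatorname{err}(\theta)\le\alpha$ and $\bar q\le\mathcal L(\theta)$.

**Lemma 4.** With probability at least $1-1/d$, every $\theta\in\mathbb R^S$ with $\|\theta\|\le n^4$ satisfies
$$\alpha\le C\big(\|\nabla_S\mathcal L(\theta)\|+\sqrt{\epsilon_*\omega}+\epsilon_*\big),\qquad \omega\le C(\bar q+\epsilon_*),\qquad \bar q\le C(\alpha+\omega+\epsilon_*).$$

*Proof.* Write $\theta=\|\theta\|(u\cos\alpha+u'\sin\alpha)$ with a unit vector $u'\perp u$. Let $q=\phi(\langle\theta,z\rangle)$, and let $R$ be the length of the projection of $x$ on $\operatorname{span}(u,u')$. Then
$$\tfrac12e^{-|\langle\theta,x\rangle|}\le q\le\mathbf 1\{\langle\theta,z\rangle<0\}+e^{-|\langle\theta,x\rangle|}.$$
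The indicator has mean at most $\alpha/\pi$ and is independent of $R$. Gaussian integration in the plane gives $\mathbb Eq\ge c\omega$ and $\mathbb E[qe^R]\le C(\alpha+\omega)$.

So each $f\in\{q,\ q\langle z,u\rangle,\ q\langle z,u'\rangle\}$ has $\mathbb E|f|^j\le C\,j!\,(\alpha+\omega)$ for all $j\ge1$. Bernstein's inequality gives
$$|\mathbb P_nf-\mathbb Ef|\le C\big(\sqrt{(\alpha+\omega)\epsilon_*}+\epsilon_*\big)$$
with failure probability $d^{-C'k}$, where $C'$ can be made as large as we wish by increasing $C$.

Take a union bound over an $n^{-10}$-net of the parameters $(\|\theta\|,\alpha,u')$, which has size $n^{O(k)}$. With probability $1-e^{-cnk}$ we have $\mathbb P_n\|x_S\|^2\le2k$. Then $\mathbb P_nf$ and $\mathbb Ef$ are $O(n^5)$-Lipschitz in the parameters, so the bound holds uniformly. The case $f=q$ gives the last two claims.

Finally, $qz=\big(\mathbf 1\{\langle u,x\rangle>0\}-\phi(-\langle\theta,x\rangle)\big)x$ almost surely. Hence $\mathbb E[qz]=u/\sqrt{2\pi}-c_\theta\theta$ for some $c_\theta\ge0$. This vector lies in $\operatorname{span}(u,u')$ and has norm at least $c\alpha$. The other two choices of $f$ give the first claim, after absorbing the term $\sqrt{\alpha\epsilon_*}$. ∎

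Put $\delta_t=4^{T-t}A\epsilon_*$ and $r_t=(\epsilon_t\epsilon_{t-1})^{-1/2}$. The recursion for $\epsilon_t$ gives
$$\delta_t\le\epsilon_t\le\epsilon_{t-1},\qquad 1/r_t=\epsilon_t^2/\delta_t\ge\epsilon_t,\qquad \epsilon_T\le2(A\epsilon_*)^{1-3^{-T}}.$$
Also $\eta_t,r_t\in[1,n]$.

Consider the restricted run on the event of Lemma 4. Lemma 2(i) gives $\|\theta_t\|\le n^4$. Write $\xi_t=\sigma_t+\mu\theta_t$ with $\sigma_t\in\partial\|\theta_t\|_1$. Then
$$\|\nabla_S\mathcal L(\theta_t)\|=\|\xi_t-\xi_{t-1}\|/\eta_t\le3\epsilon_t.$$

We prove by induction that $\alpha_t\le K\epsilon_t$, for an absolute constant $K\ge2$. This holds at $t=0$. The function $\theta\mapsto\|\theta\|_1-\langle\sigma_{t-1},\theta\rangle$ is nonnegative and $2\sqrt k$-Lipschitz, and it vanishes on the ray through $\theta_{t-1}$. Its value at $u$ is therefore at most $2\sqrt kK\epsilon_{t-1}$.

For $s\ge0$ we have $\log(1+e^{-s})\le2\phi(s)$, so Lemma 4 gives $\mathcal L(r_tu)\le C/r_t$. If $\|\theta_t\|\le n$, compare the proximal objective at $\theta_t$ and at $r_tu$. The terms containing $\mu$ contribute at most $3/n$, so
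$$\mathcal L(\theta_t)\le C/r_t+2Kr_t\epsilon_t\epsilon_{t-1}+3/n\le CK/r_t.$$
Lemma 4 then gives $\omega_t\le CK/r_t$. This bound is immediate if $\|\theta_t\|>n$. In both cases,
$$\alpha_t\le C\big(4+\sqrt{CK/A}\big)\epsilon_t\le K\epsilon_t,$$
on choosing first $K$ and then $A$ large. This closes the induction.

Lemma 4 also gives $\bar q_t\le CK/r_t$. Since $\phi^2\le\phi$,
$$\|\lambda_t\|\le\sum_{s\le T}\eta_s\sqrt{\bar q_s/n}\le\sum_{s\le T}\sqrt{\frac{CKk}{n\delta_s}}\le2\sqrt{\frac{CK}{A\log d}}.$$
The columns of $Z$ outside $S$ are standard Gaussian and independent of the restricted run. For large $A$, a union bound verifies the hypothesis of Lemma 2(ii) with probability at least $1-1/d$. Hence $\operatorname{err}(\theta_T)\le K\epsilon_T$. ∎

## Appendix C: Proofs in Section 4

### Proof of Theorem 5

Let $\eta=24k/p$ and $N=\lceil\eta k/\mu\rceil$. The first $(k+1)N$ stepsizes sum to at most $H$. So (3) holds with $H$ in place of $T\eta$. A union bound over at most $Hk/\mu$ iterations and $d$ coordinates reduces the problem to the restricted run. Lemma 3 applies as before.

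Define $\nu$, $\Delta_t$ and $G$ as in the proof of Theorem 1. Lemma 2(i) again gives $\Delta_t\ge0$, and now $\Delta_t-\Delta_{t+1}=(\mu/k)G(\theta_t)$. For $j=1,\dots,k+1$, averaging gives an index $s_j\in[(j-1)N,jN)$ with
$$\eta G(\theta_{s_j})\le\Delta_{(j-1)N}.$$
With $s_0=0$, the subsequence $(\theta_{s_j},\Delta_{s_j})$ satisfies (4), and hence (5)–(7). Thus $\theta_{s_{k+1}}$ has training error below $\epsilon/2$.

MD stops no later than this index, at an iterate supported on $S$. By Lemma 3, its error is below $\epsilon$. ∎

### Proof of Theorem 6

Fix a typical sample. Since $\mathcal L(\theta_t)\to0$, all training margins tend to infinity, and so does $\|\theta_t\|$. From $\langle\xi_t,\theta_t\rangle\ge w(\theta_t)$ we get $\|\xi_t\|\to\infty$, and thus $\|\lambda_t\|_1\to\infty$.

Let $\bar\lambda$ be a limit point of $\lambda_t/\|\lambda_t\|_1$, and let $\bar\Lambda$ denote its sums over types. If $\langle\bar\theta,z_i\rangle>\langle\bar\theta,z_j\rangle$, the ratio of the increments of $\lambda_{t,i}$ to those of $\lambda_{t,j}$ tends to zero. So $\bar\lambda$ is supported on examples of minimum margin under $\bar\theta$. The inequalities of Lemma 1 pass to the pair $\bar\xi=Z^\top\bar\lambda$ and $\bar\theta$. Put $b_i=\langle\bar\theta,r_i\rangle$, and note that $b_i\ge0$ whenever $\bar\lambda_i>0$.

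Suppose that $0<\bar\theta_2<\rho\bar\theta_1$. Then $\bar\xi_2\ge0$, that is, $\bar\Lambda(A_2)\ge\bar\Lambda(B_2)$.

*Case $\bar\Lambda(A_2)=0$.* Some example $i$ of type $A_1$ has positive weight. Any $j$ of type $B_2$ has zero weight, so $|b_j|\le b_i$. The margin of $j$ is at most $\rho\bar\theta_1+b_i/2$, which is less than the margin $\bar\theta_1+b_i$ of $i$. This contradicts the minimality of the latter.

*Case $\bar\Lambda(A_2)>0$.* Let $i$ have the largest weight in $A_2$, and $j$ the smallest in $B_2$. The type counts give $\bar\lambda_j<\bar\lambda_i$, so $|b_j|\le b_i$. As $i$ has minimum margin,
$$\bar\theta_2+b_i\le\rho\bar\theta_1-\bar\theta_2+b_i/2,$$
which implies $\bar\theta_1>\bar\theta_2+b_i$. Hence type $A_1$ carries no weight, and
$$\bar\xi_1=\rho\bar\Lambda(B_2)\le\rho n\bar\lambda_i\le\bar\lambda_i/2.$$
But $\bar\theta_1>b_i$ requires $\bar\xi_1\ge\bar\lambda_i$, a contradiction.

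Therefore $\bar\theta_2\le0$ or $\rho\bar\theta_1-\bar\theta_2\le0$. Accordingly, $\bar\theta$ misclassifies at least half of type $A_2$ or at least half of type $B_2$, and $\operatorname{err}(\bar\theta)\ge1/28$. ∎
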